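# How much of a linear program must be certain? Lower bounds on the price of immunization for assignment and shortest path problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski immunize a linear program against relative errors $\epsilon$ in its coefficients, treating the equalities and the "structural" coefficients as certain. We ask whether reformulation can replace these certain data. We allow arbitrary auxiliary variables, use zero infeasibility tolerance, and measure the price of interval immunization by its worst-case ratio over nonnegative costs.

For the $n\times n$ assignment problem and fixed $\epsilon$, a formulation of polynomial size and polynomial price needs at least of order $n/\ln n$ constraints with certain coefficients, while $2n$ suffice. With no such constraints, a formulation of size $m$ has price at least $\exp\{\epsilon(n/(C\ln m)-1)\}$, with $C$ an absolute constant. The proofs turn robust solutions into communication protocols. We also give nearly matching formulations, and related bounds for shortest paths and for independent random errors.

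## 1 Introduction

Consider the assignment problem with $n=1001$:

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}:\ \sum_jx_{ij}=1\ \forall i,\quad \sum_ix_{ij}=1\ \forall j,\quad x\ge0\Big\}.\tag{A}$$

Let $c_{ij}=1$ when both $i,j\le501$, and $c_{ij}=0$ otherwise. The first 501 rows cannot all be assigned to the last 500 columns, so the optimal value is 1.

Suppose that the constraint coefficients are known only within 0.1%. Following the advice of Ben-Tal and Nemirovski [1], we replace the equalities by range constraints. The narrowest symmetric range which leaves a robust solution is $[0.999,1.001]$. With this range:

- The robust counterpart is (A) itself, with optimal value 1.
- The nominal problem has optimal value 0. Indeed, put $x_{ij}=2/1001$ when exactly one of $i,j$ is at most 501, and $x_{ij}=0$ otherwise.

Thus the relative price of immunization is infinite. In the NETLIB study of [1], the price at the same uncertainty level never exceeds 1%. That study, however, exempts all equalities and all simple fractions from uncertainty, and it tolerates small violations.

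One might blame the formulation (A). Perhaps a better one, with additional variables, would withstand errors in all of its constraints, or in all but a few. We show that *no formulation of moderate size does*. Table 1 summarizes our results on the assignment problem; the definitions are in Section 2.1.

| Counterpart from [1] | Restriction | Resource | Necessary | Sufficient |
|---|---|---|---|---|
| interval | polynomial size | certain constraints | $n/\ln n$ | $n$ |
| interval | no certain constraints | logarithm of size | $n$ | $n$ |
| conic quadratic | both | nonzeros in the longest row | $n^2/\ln^2n$ | $n^2\ln^2n$ |

**Table 1.** Resources needed for price at most 2, as $n\to\infty$ and up to constant factors. The level $\epsilon\le1/30$ and the safety parameter $\Omega$ are fixed, and the tolerance is zero.

Three lines of earlier work should be distinguished from ours.

- The price of robustness [1, 2] and the conditioning of the NETLIB problems [13] were studied for *given* formulations. Our lower bounds hold for all formulations at once.
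- The theory of extended formulations [17, 20] does cover all formulations, but with exact data. It cannot give a bound beyond $n^2$ inequalities for (A). Its protocols [3], including the Markovian ones of [19], compute a slack in expectation. Ours solve a search problem with probability one.
- Hrubeš [7] showed that short protocols for the search game of Karchmer and Wigderson [9] yield small linear programs. Göös, Jain and Watson [5, Section 2.3] point out that the converse fails precisely for the assignment problem, whose game is hard by a theorem of Raz and Wigderson [15]; see also [12]. Our main step shows that a converse, with randomized protocols, *does* hold for programs which are cheap to immunize. The communication lower bounds that we then apply are known.

Section 2 develops this converse. Section 3 applies it and constructs formulations which nearly attain the resulting bounds. Throughout, $C$ denotes an absolute constant, not always the same one, and $a^\pm=\max[\pm a,0]$.

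## 2 Quantifying the price of a formulation

### 2.1 Models, certain constraints and the price

Let $V\subset\{0,1\}^p\setminus\{0\}$, $p\ge2$, be the nonempty set of solutions of a combinatorial problem, and let $\mathrm{val}(c)=\min_{v\in V}c^Tv$. Consider a program in variables $z=(x,y)$, $x\in\mathbf R^p$, whose constraints do not depend on $c$:

$$\text{minimize } c^Tx\quad\text{s.t.}\quad Ez=e,\quad Az\le b,\quad \ell\le z\le u.\tag{LP}$$

The data are arbitrary reals, and the bounds may be infinite. As in [1], row $i$ of $A$ has a set $J_i$ of uncertain entries, and all other data are certain. Fix $\epsilon\in(0,1)$. A feasible $z$ is *reliable* if

$$\sum_ja_{ij}z_j+\epsilon\sum_{j\in J_i}|a_{ij}||z_j|\le b_i\quad\forall i.\tag{IRC}$$

This is the interval robust counterpart of [1, 18] with tolerance $\delta=0$. A positive tolerance $\delta\max[1,|b_i|]$ would trivialize our question, since one could multiply all rows by a tiny constant.

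Let $\mathrm{Opt}_0(c)$ and $\mathrm{Opt}_\epsilon(c)$ be the minima of $c^Tx$ over the feasible and the reliable points, respectively.

> *(LP) is a **model** of $V$ if $\mathrm{Opt}_0(c)\ge\mathrm{val}(c)$ for all $c\ge0$. Its **price** is the least $\lambda$ such that $\mathrm{Opt}_\epsilon(c)\le\lambda\,\mathrm{val}(c)$ for all $c\ge0$, and is infinite if there is none.*

For an exact formulation, $\mathrm{Opt}_0=\mathrm{val}$, and $\lambda$ is the worst ratio of the robust to the nominal optimal value. Relaxations are covered as well: if $\mathrm{Opt}_0\ge\mathrm{val}/\lambda_1$ and $\mathrm{Opt}_\epsilon\le\lambda_2\mathrm{val}$, rescaling $x$ gives a model of price at most $\lambda_1\lambda_2$.

The *size* $m$ is the number of variables plus the number of rows of $E$ and $A$. A *certain constraint* is an equality, or a row of $A$ with at least one nonzero certain entry. We denote the number of certain constraints by $t$. The box constraints are certain too, but are not counted.

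**Lemma 2.1** *A model of size $m$ with $t$ certain constraints and finite price $\lambda$ can be replaced by a model of size at most $2m$ which has $t$ equalities, has all entries of $A$ uncertain, and has reliable points $z^v=(x^v,y^v)$, $v\in V$, with*

$$z^v\ge0,\qquad x^v\le\lambda v,\qquad \ell_j=\min_vz^v_j,\qquad u_j=\max_vz^v_j.\tag1$$

**Proof.** The $x$-components of the reliable points form a nonempty polyhedron $X$. Taking unit vectors for $c$ shows that $X\subset\mathbf R^p_+$. If $\lambda v\notin X+\mathbf R^p_+$, separation gives $c\ge0$ with $\mathrm{Opt}_\epsilon(c)>\lambda c^Tv$, which is impossible. Hence there are reliable points $z^v$ with $x^v\le\lambda v$.

Turn each certain inequality into an equality by adding a nonnegative slack variable. Then shrink the box to the smallest one containing all $z^v$. Finally, replace each original auxiliary variable $z_j$ by $z_j'-z_j''$, with

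$$\ell_j^+\le z_j'\le u_j^+,\qquad u_j^-\le z_j''\le\ell_j^-,$$

and give the new variables the values $(z_j^v)^+$ and $(z_j^v)^-$. These operations create no new feasible $x$, and the points $z^v$ stay reliable. ∎

### 2.2 From reliable solutions to protocols

Call $c\in\{0,1\}^p$ a *cut* if $\mathrm{val}(c)\ge1$. In the *game of $V$* [9], Alice knows a cut $c$ and Bob knows a solution $v\in V$. They must find an index $j$ with $c_j=v_j=1$. They may toss coins and compute freely; only the bits they exchange are counted. Put

$$B=\begin{cases}\big(1+\epsilon^{-1}\ln\lambda\big)\ln m,&t=0,\\[2pt] \Big[t+\big(1+\epsilon^{-1}\ln\lambda\big)\ln m\Big]\ln(m\lambda/\epsilon),&t>0.\end{cases}\tag2$$

**Proposition 2.2** *Let $V$ have a model of size $m$ with $t$ certain constraints and finite price $\lambda$. Then the game of $V$ has a randomized protocol which ends with probability one, never errs, and uses on average at most $CB$ bits on every input with $c^Tv=1$.*

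The idea is that Alice's dual solution and Bob's reliable solution together define a flow between the rows and the columns of $A$. Reliability forces this flow to grow by the factor $1+\epsilon$ at every row. Since only $\lambda$ units leave the network, a random walk following the flow must be short.

**Proof.** We may assume that the model is as in Lemma 2.1. Write $z=z^v$, and pad $c$ with zeros to the length of $z$.

*Step 1: Alice's certificate.* Since $\mathrm{Opt}_0(c)\ge1$, LP duality gives $w\ge0$ and $\mu$ such that

$$c^T\zeta+w^T(A\zeta-b)-\mu^T(E\zeta-e)\ge1\quad\text{whenever }\ell\le\zeta\le u.$$

Put

$$\sigma=c+A^Tw,\qquad g=E^T\mu,\qquad\rho=\sigma-g,$$

and let $z^*$ be a vertex of the box minimizing $\rho^T\zeta$. All of these depend on $c$ only. Since $\mu^Te=g^Tz$, the numbers $d_j=\rho_jz_j^*+g_jz_j$ satisfy

$$\sigma_jz_j-d_j=|\rho_j||z_j-z_j^*|\ge0,\qquad\sum_jd_j-w^Tb\ge1.\tag3$$

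*Step 2: the certain constraints.* We claim that, after one message from Alice, Bob can compute numbers $q_j$ such that $\widehat d_j=(\rho_jz^*_j+g_j\ell_j)+q_j$ satisfy

$$\widehat d_j\le\sigma_jz_j,\qquad\sum_j\widehat d_j-w^Tb\ge\theta:=\frac1{1+\epsilon}.\tag4$$

If $t=0$, then $g=0$, so $q=0$ works and no message is needed.

Let $t>0$, and put $M=m\lambda/\epsilon$ and $r_j=u_j-\ell_j$. By (1), (3) and reliability, for *every* $v\in V$,

$$\begin{aligned}\lambda m\ge c^Tz&=\sum_j(\sigma_jz_j-d_j)+\Big(\sum_jd_j-w^Tb\Big)+w^T(b-Az)\\&\ge\sum_j|\rho_j||z_j-z^*_j|+\epsilon\sum_{i,j}w_i|a_{ij}|z_j.\end{aligned}$$

Both ends of $[\ell_j,u_j]$ are attained by points $z^v$. The end opposite to $z_j^*$ gives $|\rho_j|r_j\le M$, and the upper end gives $|(A^Tw)_j|r_j\le M$. Also $c_jr_j\le\lambda\le M$. Consequently

$$\|g\|:=\max_jr_j|g_j|\le3M.$$

The vector $g$ lies in the row space of $E$, which has dimension at most $t$. Let $\eta=\epsilon/(6m)$. By the usual volume argument, the ball of radius $3M$ of the seminorm $\|\cdot\|$ in this space has an $\eta$-net of at most $(1+6M/\eta)^t$ points. The players fix such a net beforehand. Using $O(t\ln M)$ bits, Alice names a net point $\widehat g$ with $\|\widehat g-g\|\le\eta$. Bob sets

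$$q_j=\eta\big\lfloor\widehat g_j(z_j-\ell_j)/\eta\big\rfloor-\eta.$$

Then $d_j-3\eta\le\widehat d_j\le d_j$, and (4) follows from (3) because $1-\epsilon/2\ge\theta$. Each $q_j$ is a multiple of $\eta$ with $|q_j|\le3M+3\eta$. Hence Bob can transmit the sum of any subset of the $q_j$ exactly, in $O(\ln M)$ bits.

*Step 3: the network.* Fix a rooted tree whose leaves are the rows $i$ and the columns $j$ of $A$. For $t=0$ take a star, of depth $h=1$. For $t>0$ take a binary tree of depth $h\le\lceil\log_2m\rceil$. Give column $j$ the value $\Delta(j)=\widehat d_j$ and row $i$ the value $\Delta(i)=-w_ib_i$. The value of an inner node is the sum of the values of its children. By (4), the root $o$ has $\Delta(o)\ge\theta$.

Writing $\bar\alpha$ for the parent of a node $\alpha\ne o$, define flows

$$\begin{array}{ll}f(\bar\alpha,\alpha)=\Delta(\alpha)^+&\text{for all }\alpha\neq o,\\ f(\alpha,\bar\alpha)=\Delta(\alpha)^-&\text{if }\alpha\text{ is not a column},\\ f(j,\bar j)=\sigma_j^-z_j&\text{for a column }j,\\ f(j,i)=w_ia_{ij}^+z_j,\quad f(i,j)=w_ia_{ij}^-z_j\quad&\text{for a row }i\text{ and a column }j.\end{array}$$

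All other flows are zero. By (4),

$$f(j,\bar j)\le\Delta(j)^-,\qquad f(\bar j,j)\le\sigma_j^+z_j.\tag5$$

In particular, each tree edge carries flow in at most one direction.

Let $s(j)=c_jz_j$ at columns and $s=0$ elsewhere. Let $\Gamma=1+\epsilon$ at rows and $\Gamma=1$ elsewhere. We claim that at every node

$$F(\alpha):=s(\alpha)+\sum_\beta f(\alpha,\beta)\ \ge\ \Gamma(\alpha)\Big[\theta\,\mathbf 1_{\alpha=o}+\sum_\beta f(\beta,\alpha)\Big].\tag6$$

At inner nodes, including the root, this follows from the additivity of $\Delta$, the first inequality in (5), and $\Delta(o)\ge\theta$. At a column, the definition of $\sigma$ gives

$$F(j)=z_j\Big(c_j+\sum_iw_ia^+_{ij}+\sigma_j^-\Big)=z_j\Big(\sum_iw_ia^-_{ij}+\sigma_j^+\Big),$$

and we use the second inequality in (5).

At a row, put $P=\sum_ja^+_{ij}z_j$ and $Q=\sum_ja^-_{ij}z_j$. We need

$$Q+b_i^+\ge(1+\epsilon)(P+b_i^-),$$

while reliability says that $(1+\epsilon)P\le(1-\epsilon)Q+b_i$. If $b_i\ge0$, the required inequality is immediate. If $b_i<0$, then $Q\ge(P+b_i^-)/(1-\epsilon)$, which again suffices. This proves (6).

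*Step 4: the walk.* Start at $o$. At a node $\alpha$, stop with probability $s(\alpha)/F(\alpha)$, and move to $\beta$ with probability $f(\alpha,\beta)/F(\alpha)$. By (6), only nodes with $F>0$ are reached. The walk can stop only at a column with $c_jz_j>0$, and there $c_j=v_j=1$ by (1).

To bound its length we use the standard comparison of an occupation measure with an excessive measure. Let $G_k$ be the product of $\Gamma$ over the nodes occupied at times $0,\dots,k$, and put

$$H_K(\alpha)=\theta\sum_{k=0}^K\mathbf E\{G_k;\ \text{the walk is at }\alpha\text{ at time }k\},\qquad H_{-1}=0.$$

Then

$$H_K(\alpha)=\Gamma(\alpha)\Big[\theta\,\mathbf 1_{\alpha=o}+\sum_{\beta:F(\beta)>0}H_{K-1}(\beta)\frac{f(\beta,\alpha)}{F(\beta)}\Big],$$

so (6) gives $H_K\le F$ by induction. Since $G_k\ge1$, the expected length of the walk is finite.

Let $\tau$ be the total number of visits to rows. Multiplying $H_K(j)\le F(j)$ by the stopping probability at $j$, summing over the columns with $F(j)>0$, and letting $K\to\infty$, we get

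$$\theta\,\mathbf E\{(1+\epsilon)^\tau\}\le\sum_js(j)\le\lambda c^Tv.$$

When $c^Tv=1$, Jensen's inequality and $\ln(1+\epsilon)\ge\epsilon/2$ yield

$$\mathbf E\{\tau\}\le1+2\epsilon^{-1}\ln\lambda.\tag7$$

*Step 5: simulation.* The players take each step as follows, and announce its outcome.

- At a column $j$, the factor $z_j$ cancels from the probabilities, so Alice can take the step.
- At a row $i$, the factor $w_i$ cancels, so Bob can take it.
- At an inner node, Alice takes it. If $t=0$, she knows all the values $\Delta$. If $t>0$, Bob first sends the sum of the $q_j$ below each of the at most two children.

A step costs $O(\ln m)$ bits when $t=0$, and $O(\ln M)$ bits otherwise.

Tree edges are one-way, so a passage through the tree is a simple path with at most $2h$ edges. For the same reason, a walk which enters a column from the tree must next stop or move to a row. Thus the visits to rows cut the walk into $\tau+1$ pieces of $O(h)$ steps each. Combining this with (7) and the cost of Step 2 gives the bound $CB$. ∎

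## 3 Limits of robust modelling

In this section $\gamma=(1+\epsilon)/(1-\epsilon)$, $[n]=\{1,\dots,n\}$ and $n\ge2$.

### 3.1 The assignment case study

Here $V$ is the set of $n\times n$ permutation matrices, which we identify with permutations.

**Theorem 3.1** *Every model of the assignment problem of size $m$, with $t$ certain constraints and finite price $\lambda$ at level $\epsilon\in(0,1)$, satisfies $n\le CB$, with $B$ given by (2). In particular:*

(i) *If $\epsilon$ and $a$ are fixed and $m,\lambda\le n^a$, then $t\ge n/(Ca\ln n)$ for all large $n$.*

(ii) *If $t=0$, then*

$$\lambda\ge\exp\Big\{\epsilon\Big(\frac n{C\ln m}-1\Big)\Big\},$$

*and $\lambda\le2$ requires $m\ge\exp\{\epsilon n/C\}$.*

Note that (A) has $t=2n$ and price 1, so (i) is sharp up to the logarithm.

**Proof.** We follow the reduction of Raz and Wigderson [15], checking that it needs a bound on the cost only for inputs with $c^Tv=1$. It rests on the following theorem [8, 16]:

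> *Alice and Bob hold sets $X,Y\subset[\nu]$ with $|X\cap Y|\le1$. A protocol with shared randomness which decides whether $X\cap Y=\emptyset$, with error probability at most $1/3$ on each such input, uses at least $\nu/C$ bits in the worst case.*

We may assume $n\ge3$. Let $\nu=\lfloor(n-1)/2\rfloor$. Alice forms

$$U=\{2k-1:k\in X\},\qquad S=U\cup\{n\},\qquad T=[n]\setminus U.$$

Since $|S|+|T|=n+1$, the indicator of $S\times T$ is a cut. Bob forms the permutation $\pi$ which exchanges $2k-1$ and $2k$ for each $k\in Y$ and fixes everything else. The cells of $\pi$ in $S\times T$ are the *default* cell $(n,n)$ and the cells $(2k-1,2k)$ with $k\in X\cap Y$.

The players relabel the rows and the columns by two independent, uniformly random, shared permutations. They run the protocol of Proposition 2.2 for at most $10CB$ bits. They answer "disjoint" if and only if it returns the image of the default cell.

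If $X\cap Y=\emptyset$, then $c^Tv=1$, and by Markov's inequality they err with probability at most $1/10$.

Otherwise $\pi$ has two cells in $S\times T$. Exchanging the rows of these cells, and also their columns, preserves $(S,T,\pi)$ and swaps the two cells. So, given the relabelled input, each of the two cells is equally likely to be the default one. The players therefore err with probability at most $1/2$.

Repeat the procedure twice, answering "disjoint" only if both runs do. The errors become at most $1/5$ and $1/4$, and the quoted theorem gives $n\le CB$. Claim (ii) follows by rearranging. In (i) we have $B\le3at\ln n+O(\ln^3n)$ for large $n$, and the claim follows. ∎

**How sharp is the bound on the size?** Its exponent is right up to a factor $\ln(1/\epsilon)$ and an additive term of order $\ln n$. We use the classical description of the dominant of the assignment polytope [4], which follows from the max-flow min-cut theorem:

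> *A matrix $x\ge0$ dominates a doubly stochastic matrix if and only if*
> $$x(S\times T):=\sum_{i\in S,\,j\in T}x_{ij}\ge|S|+|T|-n\quad\forall S,T\subset[n].\tag8$$

By Birkhoff's theorem, any system implying $x\ge0$ and (8) is a model.

**Proposition 3.2** *For $\epsilon\le1/30$, the assignment problem has a model with $t=0$, price at most 2, and $\ln m\le C\big(\ln n+\epsilon n\ln(1/\epsilon)\big)$.*

**Proof.** A shortage of one column among $n$ is too small to be seen through the errors. We magnify it by assigning subsets to subsets.

Let $k=\lceil8\epsilon n\rceil$. Take $x\ge0$ and variables $y_{IJ}\ge0$ for all $I,J\subset[n]$ with $1\le|I|=|J|\le k$. Impose

$$\sum_Jy_{IJ}\ge1-\epsilon\ \ \forall I,\qquad\sum_Iy_{IJ}\le1+\epsilon\ \ \forall J,\qquad\sum_{i\in I}x_{ij}\ge\frac53\sum_{J\ni j}y_{IJ}\ \ \forall I,j.$$

There are at most $(3n/k)^k$ sets $I$, which gives the bound on $m$.

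Given a permutation $\pi$, put $y_{I,\pi(I)}=1$ for all $I$, all other $y_{IJ}=0$, and $x=\frac53\gamma\pi$. This point is reliable, and $\frac53\gamma<2$.

It remains to derive (8). Let $s=|S|$ and $d=|S|+|T|-n\ge1$, so that $[n]\setminus T$ has $s-d$ elements. Put $r=\lceil8\epsilon s/d\rceil\le\min[k,s]$. Sum the third group of constraints over $j\in T$ and over the $r$-element sets $I\subset S$. The sum on the right contains every $y_{IJ}$ with $I\subset S$, $|I|=r$ and $J\cap T\ne\emptyset$. Hence the first two groups give

$$\binom{s-1}{r-1}x(S\times T)\ge\frac53\Big[(1-\epsilon)\binom sr-(1+\epsilon)\binom{s-d}r\Big].$$

The ratio $\binom{s-d}r/\binom sr$ is at most 1, and also at most

$$(1-d/s)^r\le1-\frac{rd}s+\frac{r(r-1)d^2}{2s^2}.$$

Therefore

$$x(S\times T)\ge\frac53d\Big[1-\frac{(r-1)d}{2s}-\frac{2\epsilon s}{rd}\Big]\ge\frac53d\Big[1-4\epsilon-\frac14\Big]\ge d.\qquad∎$$

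### 3.2 The shortest path case study

Now let $V$ be the set of simple paths from node 1 to node $n$ in the complete directed graph on $[n]$. For this problem Proposition 2.2 gives the right order of $\ln\lambda$.

**Theorem 3.3** *Every model of the shortest path problem with $t=0$, size $m$ and price $\lambda$ satisfies*

$$\lambda\ge\exp\Big\{\epsilon\Big(\frac{\ln^2n}{C\ln m}-1\Big)\Big\}.$$

*There is a model with $t=0$, size $O(n^3\ln n)$ and price at most $\gamma^{2\lceil\log_2n\rceil+1}$. Thus, for $\epsilon\le1/2$, fixed $a\ge4$ and large $n$, the best price of a model with $t=0$ and size at most $n^a$ is $n^{\Theta(\epsilon)}$.*

**Proof.** A randomized lower bound of order $\ln^2n$ for the connectivity game goes back to [14]. We need it for inputs with $c^Tv=1$, and obtain it from the theorem of Göös, Pitassi and Watson [6, Theorem 1 and Section 2]:

> *Let $\varphi$ be a partial function or a search problem on $\{0,1\}^L$ which requires $Q$ randomized queries for error $1/3$. Let $W=L^{256}$. One player holds $\chi_1,\dots,\chi_L\in\{0,1\}^W$ and the other holds $k_1,\dots,k_L\in[W]$. Then solving $\varphi$ on $(\chi_1(k_1),\dots,\chi_L(k_L))$ with error $1/3$ requires at least $Q\ln L/C$ bits.*

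Let $\varphi$ be the problem of finding $r$, given that the input is $1^r0^{L-r}$ with $0\le r\le L$. A decision tree of depth $Q$ has at most $2^Q$ leaves. Averaging over $r$ therefore gives $2^Q\ge\frac23(L+1)$.

For large $n$, take $L=\lfloor(n-2)^{1/257}\rfloor$, and choose $L$ disjoint layers of $W$ nodes among $2,\dots,n-1$. Bob's path visits the layers in order, using node $k_i$ of layer $i$. Alice forms the set consisting of node 1 and the nodes marked 1 by the $\chi_i$. Her cut consists of the arcs leaving this set.

On the promised inputs exactly one arc of the path is in the cut, and this arc determines $r$. Truncating the protocol of Proposition 2.2 at $3CB$ bits gives error at most $1/3$. Hence $\ln^2n\le CB$, which is the lower bound; small $n$ are absorbed by $C$.

For the upper bound we write repeated squaring as a linear program, in the manner of [10]. Let $h=\lceil\log_2n\rceil$. Take nonnegative variables, the bound $y^h_{1n}\ge1$, and, for $1\le k\le h$ and $i,j\in[n]$, the constraints

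$$\sum_l\omega^k_{ilj}\ge y^k_{ij},\qquad y^{k-1}_{ij}\ge\sum_l(\omega^k_{ijl}+\omega^k_{lij}),\qquad x_{ij}\ge y^0_{ij}\ \ (i\ne j).$$

For $c\ge0$, put $\Phi_k=\sum_{i,j}\mathrm{dist}_c(i,j)y^k_{ij}$. The triangle inequality gives $c^Tx\ge\Phi_0\ge\dots\ge\Phi_h\ge\mathrm{val}(c)$, so this is a model.

Pad a path $v$ to length $2^h$ with loops at $n$, and halve it recursively. Let $y^k_{ij}$ count the pieces of length $2^k$ from $i$ to $j$, and let $\omega^k_{ilj}$ count those with midpoint $l$. With $x=v$, all rows hold as equalities. Now multiply the groups $y^h,\omega^h,y^{h-1},\dots,y^0,x$ by $1,\gamma,\gamma^2,\dots,\gamma^{2h+1}$, respectively. The resulting point is reliable. ∎

### 3.3 Random errors

The second counterpart in [1] is meant for independent symmetric errors. With zero tolerance, it asks that for every row $i$ there be a decomposition $z=z'+z''$ such that

$$\sum_ja_{ij}z_j+\epsilon\Big[\sum_{j\in J_i}|a_{ij}z'_j|+\Omega\Big(\sum_{j\in J_i}(a_{ij}z_j'')^2\Big)^{1/2}\Big]\le b_i.\tag{RC}$$

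Each row is then violated with probability at most $\exp\{-\Omega^2/2\}$. Define the *RC-price* as before, with (RC) in place of (IRC).

The two counterparts gave practically equal optimal values on NETLIB. Once reformulation is allowed, they are exponentially far apart in the size they need. The advantage of (RC), however, requires very long rows.

**Theorem 3.4** *Let $\epsilon\le1/30$ and $\Omega>0$. Consider models of the assignment problem with $t=0$, RC-price at most 2, and at most $D$ nonzeros in each row.*

(i) *If such a model has size $m$ and $\epsilon n>C\ln m$, then $D\ge\big(\epsilon\Omega n/(C\ln m)\big)^2$.*

(ii) *There is such a model with $D\le C\big(1+(\epsilon\Omega n\ln n)^2\big)$ and size at most $Cn^2D$.*

**Proof.** (i) By the Cauchy–Schwarz and triangle inequalities, (RC) implies (IRC) at level $\epsilon'=\epsilon\min[1,\Omega/\sqrt D]$. So the price at level $\epsilon'$ is at most 2, and Theorem 3.1(ii) gives $\epsilon'\le C\ln m/n<\epsilon$. Hence $\epsilon'=\epsilon\Omega/\sqrt D$, and the claim follows.

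(ii) Let $h=\lceil\log_2n\rceil$. Define $\gamma_0$ and $\epsilon_0$ by

$$\gamma_0^{h+1}=1+\frac1{6n},\qquad\gamma_0=\frac{1+\epsilon_0}{1-\epsilon_0},$$

so that $1/\epsilon_0\le Cn\ln n$. All variables below are nonnegative.

Introduce a matrix $y$ and the constraints $x_{ij}\ge\frac32y_{ij}$. Over each row and each column of $y$, build a tree with $O(n)$ nodes and at most two children per node. Its leaves are the entries of that row or column, all at depth $h$. Each inner node gets a new variable.

- In a row tree, each inner variable is at most the sum of its children, and the root is at least $\gamma_0^{-h-1}$.
- In a column tree, each inner variable is at least the sum of its children, and the root is at most $\gamma_0^{h+1}$.

The row sums of $y$ are then at least $1-\frac1{6n}$, and its column sums are at most $1+\frac1{6n}$. For $d=|S|+|T|-n\ge1$ this gives $y(S\times T)\ge d-\frac13\ge\frac23d$, so (8) holds.

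Given $\pi$, put $y=\pi$ and $x=\frac32\gamma\pi$. Give the ancestor at height $k$ of the nonzero leaf the value $\gamma_0^{-k}$ in a row tree and $\gamma_0^k$ in a column tree. Set the remaining inner variables to zero. The tree constraints then satisfy (IRC) at level $\epsilon_0$, and the constraints involving $x$ satisfy it at level $\epsilon$.

Finally we use replication, an idea going back to von Neumann [11]. Replace every auxiliary variable by the sum of $K=\lceil(\epsilon\Omega/\epsilon_0)^2\rceil$ nonnegative copies, and share its value equally among them. In a tree constraint take $z'=0$. In terms of the old variables, the protection term in (RC) is

$$\frac{\epsilon\Omega}{\sqrt K}\Big(\sum_ja_{ij}^2z_j^2\Big)^{1/2}\le\epsilon_0\sum_j|a_{ij}|z_j,$$

so (RC) holds. In the other constraints take $z''=0$. The RC-price is at most $\frac32\gamma<2$, the rows have at most $3K$ nonzeros, and the size is $O(n^2K)$. ∎

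The probabilistic guarantee for this model requires the errors in different copies to be independent, as they are in the random model of [1].

**Conclusions.** With zero tolerance, and with the price taken in the worst case over nonnegative costs:

1. The exemption of structural data in [1] cannot in general be removed by better modelling. At a fixed uncertainty level, an assignment model of polynomial size and price needs as many certain constraints as (A), up to a logarithmic factor.

2. Without certain constraints, assignment and shortest paths behave very differently, although both are network flow problems. For models of polynomial size and $\epsilon\le1/2$, the least value of $\epsilon^{-1}\ln\lambda$ is of order $\ln n$ for shortest paths, and at least of order $n/\ln n$ for assignment.

3. Against independent errors, polynomial redundancy can replace certain data in the assignment problem. For fixed $\epsilon\le1/30$ and $\Omega$, the required row length is $n^2$ up to logarithmic factors.

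We have not closed the logarithmic gaps in Table 1, nor the factor $\ln(1/\epsilon)$ between Theorem 3.1(ii) and Proposition 3.2. The bounds are asymptotic and make no prediction about the NETLIB instances themselves.
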